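\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amssymb,bbm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\PN}{\widehat{\mathbb{P}}_N}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\isdef}{\coloneqq}
\newcommand{\disc}{\mathrm{disc}_N^*}
\DeclareMathOperator{\diag}{diag}

\title{Samplet limits from a closed formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

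\begin{document}

\begin{abstract}
Samplets are orthonormal bases of discrete signed measures with vanishing
moments, computed by recursive QR decompositions on a cluster tree. Giacchi,
Multerer and Quizi showed that, for polynomial primitives and random data
sites, they converge to signed measures whose densities are multiwavelets. We
give a shorter proof by solving the recursion. The samplets of a cluster are
given by a matrix version of the Haar formula, which involves only the Gram
matrices of the two children. The same formula holds for the empirical measure
and for the sampling measure, so the limit theorem follows from the strong law
of large numbers. The proof covers every finite set of monomials and trees
whose depth grows with the sample. The symmetry and the scale independence of
the limit on congruent partitions, as well as convergence rates, are read off
from the formula.
\end{abstract}

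\maketitle

\section{Introduction}\label{sec:intro}
Bases with local supports and vanishing moments represent piecewise smooth data
by few significant coefficients. On scattered data sites, such a basis cannot
be generated by translations and dilations, and it is computed from the sites
instead. It then changes whenever a site is added, which raises the question
of what happens when the sites fill a region.

Discrete bases of this kind go back to Alpert, Beylkin, Coifman and
Rokhlin~\cite{ABCR93}. Their continuous relatives are Alpert's
multiwavelets~\cite{A93}, which were extended to general measures
in~\cite{RSW21}. For the Lebesgue measure on an interval, an explicit
hypergeometric basis is given in~\cite{GI15}. Samplets were introduced by
Harbrecht and Multerer~\cite{HM22}, who adapted the construction of Tausch and
White~\cite{TW03} to data in any dimension. Recently, Giacchi, Multerer and
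Quizi~\cite{GMQ26} showed that samplets on random sites converge to
multiwavelets. Their proof is the only one we know. It establishes the almost
sure invertibility of empirical Gram matrices by means of unisolvent sets,
passes to the limit in the linear systems for the monic orthogonal polynomials,
normalizes these polynomials and identifies them with the scaling distributions
at the leaves. A separate coarsening theorem for the limit measure then
describes the other clusters.

Our aim is to replace this chain by one algebraic statement,
Proposition~\ref{prop:closed}. Consider a cell \(D_\tau\) with children
\(D_{\tau_1}\) and \(D_{\tau_2}\). Let \(\bs\Pi\) be the row of orthonormal
polynomials on \(D_\tau\) and let \(\bs A\) be their Gram matrix on
\(D_{\tau_1}\). Then the recursion returns \(\bs\Pi\) as scaling functions and,
up to the orthogonal factor that a QR decomposition leaves free,
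\[
\bs\Pi\,(\one_{D_{\tau_1}}\bs I-\bs A)(\bs A-\bs A^2)^{-1/2}
\]
as samplets. This holds for the empirical measure and for its limit alike, and
it does not depend on the tree below the two children. Hence no limit has to be
carried through the recursion.

The ingredients have precedents. That QR decompositions along a tree combine to
one QR decomposition is the principle of the TSQR algorithm~\cite{DGHL12}. The
Cholesky representation of orthonormal polynomials and the law of large numbers
for Gram matrices are standard, see~\cite{LP19} for their use with empirical
Christoffel functions. Orthogonalizing broken polynomials against polynomials
is Alpert's device~\cite{A93}. For constants, the formula above is the
unbalanced Haar wavelet~\cite{GS97}. In general, it is a variant of the Haar
system for a matrix weight, see~\cite{TV97} and~\cite[Section~2]{BW14}, the
weight being the outer product of the vector of monomials with itself. What we
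add is the observation that this formula solves the samplet recursion, with the
following consequences.
\begin{itemize}
\item The limit theorem has a short, self-contained proof.
Theorem~\ref{th:main} contains the statements that make up the main result
of~\cite{GMQ26}, namely Proposition~4.3 there with the ensuing weak limit,
Theorems~4.4 and~4.8, and the extension to downward closed index sets.
\item The convergence at inner clusters and the role of the non-uniqueness of
the QR decomposition, which are implicit in~\cite{GMQ26}, become explicit. The
tree may grow with the sample, and its leaves may contain arbitrarily few
points.
\item For congruent splits, the formula is itself a symmetric basis of the
kind whose existence is shown in~\cite[Theorem~5.1]{GMQ26}.
\item The discrepancy bound for orthonormal polynomials
in~\cite[Appendix~A]{GMQ26} extends to samplets and filter coefficients.
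\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:samplets} recalls
the recursion and solves it, and Section~\ref{sec:limit} proves the limit
theorem. Congruent partitions are treated in Section~\ref{sec:alpert}. We
conclude in Section~\ref{sec:conclusion} and derive rates in
Appendix~\ref{app:rates}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic setting}
Throughout, \(\Pbb\) is a Borel probability measure with a Lebesgue density on
a compact set \(D\subset\Rbb^d\). The data sites \(\bs x_1,\bs x_2,\ldots\) are
independent with law \(\Pbb\), hence almost surely distinct, and
\(\PN\isdef\frac1N\sum_{i=1}^N\delta_{\bs x_i}\).

We fix a \emph{hierarchical partition} of \(D\). It consists of a finite or
infinite tree \(\Tcal\) with root \(\tau_0\) and of Borel sets \(D_\tau\),
\(\tau\in\Tcal\), with \(D_{\tau_0}=D\) and \(\Pbb(D_\tau)>0\). Every vertex,
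or \emph{cluster}, \(\tau\) is either a leaf or has two children
\(\tau_1,\tau_2\). In the second case we call \(\tau\) \emph{inner}, and
\(D_\tau\) is the disjoint union of \(D_{\tau_1}\) and \(D_{\tau_2}\). We write
\(\one_\tau\) for the indicator function of \(D_\tau\). A \emph{truncation} of
\(\Tcal\) is a finite subtree with root \(\tau_0\) in which each cluster keeps
both children or none.

\subsection{Gram matrices}
Let \(\Lambda=\{\bs\alpha_1,\ldots,\bs\alpha_m\}\subset\Nbb_0^d\) be any set of
\(m\ge1\) multi-indices, for instance a total-degree set or another downward
closed set. The primitives form the row
\[
\bs p\isdef[\bs x^{\bs\alpha_1},\ldots,\bs x^{\bs\alpha_m}],
\]
and \(\Pcal^\tau\) denotes the span of the entries of \(\one_\tau\bs p\). For
rows of functions \(\bs F,\bs H\) and \(\mu\in\{\PN,\Pbb\}\), let
\((\bs F,\bs H)_\mu\isdef\int_D\bs F^\intercal\bs H\dd\mu\) be the matrix of
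their inner products. The \emph{Gram matrix} of a cluster is
\[
\bs G^\tau_\mu\isdef(\one_\tau\bs p,\one_\tau\bs p)_\mu,
\qquad\text{so that}\qquad
\bs G^\tau_\mu=\bs G^{\tau_1}_\mu+\bs G^{\tau_2}_\mu
\quad\text{for inner }\tau.
\]
Recall that a symmetric positive definite matrix \(\bs G\) has a unique
Cholesky factor, that is, an upper triangular \(\bs C\) with positive diagonal
and \(\bs G=\bs C^\intercal\bs C\). This factor and the positive definite
square root depend smoothly on \(\bs G\).

The next lemma is the only probabilistic input to the limit theorem.

\begin{lemma}\label{lem:lln}
Every \(\bs G^\tau_\Pbb\) is positive definite. Almost surely,
\begin{equation}\label{eq:lln}
\int_{D_\tau}f\dd\PN\xrightarrow{N\to\infty}\int_{D_\tau}f\dd\Pbb
\quad\text{for all }\tau\in\Tcal\text{ and all }f\in\Ccal(D).
\end{equation}
\end{lemma}

\begin{proof}
A nonzero polynomial vanishes only on a Lebesgue null set, so its square has
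positive \(\Pbb\)-integral over \(D_\tau\). For~\eqref{eq:lln}, apply the
strong law of large numbers to the countably many bounded functions
\(\one_\tau f\) with \(f\) in a countable dense subset of \(\Ccal(D)\). The
convergence extends to all \(f\), since both integrals are \(1\)-Lipschitz in
\(f\) for the supremum norm.
\end{proof}

\section{Samplets}\label{sec:samplets}

\subsection{Samplet construction}\label{subsec:construction}
We describe a signed measure on the data sites by its density \(g\) with
respect to \(\PN\), that is, as
\(g\PN=\frac1N\sum_{i=1}^Ng(\bs x_i)\delta_{\bs x_i}\). In terms of densities,
the construction of~\cite{HM22} takes place in \(L^2(D,\mu)\) with
\(\mu=\PN\), and it makes equal sense for \(\mu=\Pbb\).

Fix a truncation of \(\Tcal\). Proceeding from its leaves to the root, each
cluster receives an input row \(\bs B^\tau\) and returns two rows
\(\bs\Phi^\tau\) and \(\bs\Sigma^\tau\). At a leaf, the input is the possibly
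empty row \([\sqrt N\one_{\{\bs x_i\}}]_{i\le N,\,\bs x_i\in D_\tau}\) if
\(\mu=\PN\), and an orthonormal basis of \(\Pcal^\tau\) if \(\mu=\Pbb\). At an
inner cluster, it is
\(\bs B^\tau\isdef[\bs\Phi^{\tau_1},\bs\Phi^{\tau_2}]\). One computes a full QR
decomposition of the transposed moment matrix and sets
\begin{equation}\label{eq:recursion}
(\bs B^\tau,\bs p)_\mu=\bs Q^\tau\bs R^\tau,
\qquad
[\bs\Phi^\tau,\bs\Sigma^\tau]\isdef\bs B^\tau\bs Q^\tau.
\end{equation}
The \emph{scaling functions} \(\bs\Phi^\tau\) are the first \(m\) entries, or
all entries if there are fewer. The others are the \emph{samplets}
\(\bs\Sigma^\tau\), and the orthogonal matrix \(\bs Q^\tau\) holds the
\emph{filter coefficients}. We fix signs by taking the diagonal of
\(\bs R^\tau\) nonnegative. Otherwise, the QR decomposition is arbitrary.

In~\cite{GMQ26}, the density \(g\) is represented by \(F_Ng=Ng\PN\). This
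multiplies the moment matrices by \(N\) and leaves \(\bs Q^\tau\) unchanged.
The measures whose limits are taken there are \(\frac1NF_Ng=g\PN\).

\subsection{Solution of the recursion}
If \(\bs G^\tau_\mu\) is positive definite with Cholesky factor
\(\bs C^\tau_\mu\), the orthonormal polynomials on \(D_\tau\) with positive
leading coefficients are
\begin{equation}\label{eq:Pi}
\bs\Pi^\tau_\mu\isdef\one_\tau\bs p\,(\bs C^\tau_\mu)^{-1}.
\end{equation}
If \(\tau\) is inner and both \(\bs G^{\tau_1}_\mu\) and \(\bs G^{\tau_2}_\mu\)
are positive definite, then so are
\[
\bs A\isdef(\bs C^\tau_\mu)^{-\intercal}\bs G^{\tau_1}_\mu(\bs C^\tau_\mu)^{-1}
\quad\text{and}\quad
\bs I-\bs A=(\bs C^\tau_\mu)^{-\intercal}\bs G^{\tau_2}_\mu(\bs C^\tau_\mu)^{-1}.
\]
The eigenvalues of \(\bs A\) thus lie in \((0,1)\), and we may define
\begin{equation}\label{eq:Psi}
\bs\Psi^\tau_\mu\isdef
\bs\Pi^\tau_\mu\,(\one_{\tau_1}\bs I-\bs A)(\bs A-\bs A^2)^{-1/2}.
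\end{equation}

\begin{proposition}\label{prop:closed}
Run the recursion~\eqref{eq:recursion} for \(\mu\in\{\PN,\Pbb\}\) on any
truncation containing \(\tau\). The following holds in \(L^2(D,\mu)\).
\begin{enumerate}
\item[(i)] If \(\bs G^\tau_\mu\) is positive definite, then
\(\bs\Phi^\tau=\bs\Pi^\tau_\mu\).
\item[(ii)] If \(\tau\) is inner in the truncation and
\(\bs G^{\tau_1}_\mu,\bs G^{\tau_2}_\mu\) are positive definite, then
\([\bs\Pi^\tau_\mu,\bs\Psi^\tau_\mu]\) is an orthonormal basis of
\(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2}\), and
\(\bs\Sigma^\tau\bs O^\tau=\bs\Psi^\tau_\mu\) for an orthogonal matrix
\(\bs O^\tau\in\Rbb^{m\times m}\). Every orthogonal matrix occurs as
\(\bs O^\tau\) for some choice of the QR decomposition at \(\tau\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We claim that every input row \(\bs B^\tau\) is orthonormal, vanishes
outside \(D_\tau\) and spans a space containing \(\Pcal^\tau\). This is clear
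at the leaves. If it holds at \(\tau\), then
\begin{equation}\label{eq:key}
\one_\tau\bs p=\bs B^\tau(\bs B^\tau,\bs p)_\mu
=\bs B^\tau\bs Q^\tau\bs R^\tau=\bs\Phi^\tau\bs R,
\end{equation}
where \(\bs R\) is \(\bs R^\tau\) without the rows beyond the \(m\)-th, which
are zero. So \(\bs\Phi^\tau\) has the same three properties. Concatenating the
scaling functions of two siblings gives them for the input row of the parent,
and the claim follows by induction. Now~\eqref{eq:key} yields
\(\bs G^\tau_\mu=\bs R^\intercal\bs R\). If this matrix is positive definite,
then \(\bs R\) has rank \(m\), so it is square and equals \(\bs C^\tau_\mu\).
Hence \(\bs\Phi^\tau=\bs\Pi^\tau_\mu\).

(ii) Write \(\bs\Pi=\bs\Pi^\tau_\mu\). By~(i), the row \(\bs B^\tau\), and with
it \([\bs\Pi,\bs\Sigma^\tau]\), is an orthonormal basis of the
\(2m\)-dimensional space \(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2}\). The \(m\)
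entries of \(\bs H\isdef\one_{\tau_1}\bs\Pi-\bs\Pi\bs A\) lie in this space.
Since \((\bs\Pi,\one_{\tau_1}\bs\Pi)_\mu=\bs A\), we have
\[
(\bs\Pi,\bs H)_\mu=\bs A-\bs A=\bs 0,
\qquad
(\bs H,\bs H)_\mu=(\one_{\tau_1}\bs\Pi,\bs H)_\mu=\bs A-\bs A^2.
\]
Thus \(\bs\Psi^\tau_\mu\) and \(\bs\Sigma^\tau\) are orthonormal bases of the
same space, the orthogonal complement of \(\Pcal^\tau\) in
\(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2}\). Finally, the last \(m\) rows of
\(\bs R^\tau\) vanish, so the last \(m\) columns of \(\bs Q^\tau\) may be
multiplied from the right by any orthogonal matrix.
\end{proof}

\section{Asymptotics of samplets}\label{sec:limit}

\subsection{Convergence to multiwavelets}
For each \(N\), let \(\Tcal_N\) be a truncation, which may depend on the
sample. We assume that, almost surely, every \(\tau\in\Tcal\) belongs to
\(\Tcal_N\) for all large \(N\). The setting of~\cite{GMQ26} is that of a
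finite tree with \(\Tcal_N=\Tcal\). Let
\(\bs\Phi^\tau_N,\bs\Sigma^\tau_N,\bs Q^\tau_N\) be the output
of~\eqref{eq:recursion} for \(\PN\) on \(\Tcal_N\). We also abbreviate the
subscript \(\PN\) by \(N\).

\begin{theorem}\label{th:main}
Almost surely, the following holds for all \(\tau\in\Tcal\), where \(\tau\) is
inner in the statements on samplets and filter coefficients.
\begin{enumerate}
\item[(a)] For large \(N\), the entries of \(\bs\Phi^\tau_N\) and
\(\bs\Sigma^\tau_N\) extend uniquely from the data sites to elements of
\(\Pcal^\tau\) and \(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2}\), respectively. With
the orthogonal matrices \(\bs O^\tau_N\) of Proposition~\ref{prop:closed},
these extensions satisfy
\[
\bs\Phi^\tau_N\to\bs\Pi^\tau_\Pbb,
\qquad
\bs\Sigma^\tau_N\bs O^\tau_N\to\bs\Psi^\tau_\Pbb
\qquad\text{uniformly on }D.
\]
\item[(b)] The signed measures \(\bs\Phi^\tau_N\PN\) and
\(\bs\Sigma^\tau_N\bs O^\tau_N\PN\) converge weakly, entry by entry, to
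\(\bs\Pi^\tau_\Pbb\Pbb\) and \(\bs\Psi^\tau_\Pbb\Pbb\).
\item[(c)] The filter coefficients \(\bs Q^\tau_N\diag(\bs I,\bs O^\tau_N)\)
converge to the orthogonal matrix \(\bs Q^\tau_\Pbb\) with
\[
[\bs\Pi^\tau_\Pbb,\bs\Psi^\tau_\Pbb]
=[\bs\Pi^{\tau_1}_\Pbb,\bs\Pi^{\tau_2}_\Pbb]\,\bs Q^\tau_\Pbb.
\]
\end{enumerate}
The limit densities are multiwavelets in the following sense.
\begin{enumerate}
\item[(d)] They solve~\eqref{eq:recursion} for \(\mu=\Pbb\). The entries of
\(\bs\Psi^\tau_\Pbb\) lie in \(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2}\) and have
the vanishing moments \((\bs p,\bs\Psi^\tau_\Pbb)_\Pbb=\bs 0\). For every
truncation \(\Tcal'\), the row \(\bs\Pi^{\tau_0}_\Pbb\) and the rows
\(\bs\Psi^\tau_\Pbb\) with \(\tau\) inner in \(\Tcal'\) form an orthonormal
basis of
\[
V(\Tcal')\isdef\bigoplus_{\tau\text{ leaf of }\Tcal'}\Pcal^\tau
\subset L^2(D,\Pbb).
\]
\item[(e)] Suppose that \(\bs 0\in\Lambda\) and that the largest diameter of a
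leaf cell tends to zero along some sequence of truncations. Then
\(\bs\Pi^{\tau_0}_\Pbb\) and all \(\bs\Psi^\tau_\Pbb\) form an orthonormal
basis of \(L^2(D,\Pbb)\).
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a realization for which~\eqref{eq:lln} and the assumption on \(\Tcal_N\)
hold. Then \(\bs G^\tau_N\to\bs G^\tau_\Pbb\) for every \(\tau\), so
\(\bs G^\tau_N\) is positive definite for large \(N\). In particular, an
element of \(\Pcal^\tau\) is then determined by its values at the sites, and
Proposition~\ref{prop:closed} gives
\(\bs\Phi^\tau_N=\bs\Pi^\tau_N\) and
\(\bs\Sigma^\tau_N\bs O^\tau_N=\bs\Psi^\tau_N\) for large \(N\).

The coefficient matrix \((\bs C^\tau_\mu)^{-1}\) in~\eqref{eq:Pi} is a smooth
function of \(\bs G^\tau_\mu\). For inner \(\tau\), \eqref{eq:Pi}
and~\eqref{eq:Psi} read
\begin{equation}\label{eq:smooth}
[\bs\Pi^\tau_\mu,\bs\Psi^\tau_\mu]
=\one_{\tau_1}\bs p\,\bs K_1+\one_{\tau_2}\bs p\,\bs K_2
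=[\bs\Pi^{\tau_1}_\mu,\bs\Pi^{\tau_2}_\mu]
\begin{bmatrix}\bs C^{\tau_1}_\mu\bs K_1\\ \bs C^{\tau_2}_\mu\bs K_2\end{bmatrix},
\end{equation}
where \(\bs K_1,\bs K_2\in\Rbb^{m\times2m}\) are smooth functions of
\((\bs G^{\tau_1}_\mu,\bs G^{\tau_2}_\mu)\). So all these matrices converge.
This proves~(c) and, as \(\bs p\) is bounded on \(D\), also~(a).

If \(g_N\to g\) is one of the entries in~(a) and \(f\in\Ccal(D)\), then
\[
\bigg|\int_Dfg_N\dd\PN-\int_Dfg\dd\Pbb\bigg|
\le\|f\|_\infty\|g_N-g\|_\infty+\bigg|\int_Dfg\dd(\PN-\Pbb)\bigg|.
\]
The last term tends to zero by~\eqref{eq:lln}, applied to each polynomial piece
of \(g\). This proves~(b).

The first two assertions of~(d) are Proposition~\ref{prop:closed} for
\(\mu=\Pbb\). The proposition also shows that splitting a leaf \(\tau\) of
\(\Tcal'\) enlarges \(V(\Tcal')\) by an orthogonal summand with orthonormal
basis \(\bs\Psi^\tau_\Pbb\). The third assertion follows by induction, starting
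from \(\Tcal'=\{\tau_0\}\).

In~(e), the space \(V(\Tcal')\) contains all functions that are constant on the
leaf cells of \(\Tcal'\). By uniform continuity, these functions approximate
every \(f\in\Ccal(D)\) uniformly as the diameters tend to zero. Since
\(\Ccal(D)\) is dense in \(L^2(D,\Pbb)\), the claim follows from~(d).
\end{proof}

A leaf of \(\Tcal\) itself carries samplets whose number grows with \(N\). As
in~\cite{GMQ26}, they are not part of the limit. If \(\Tcal\) has no leaves,
the theorem covers the samplets of every cluster.

\subsection{The choice of the QR decomposition}
The following remarks explain the factors \(\bs O^\tau_N\). They are not needed
for the proof above.

\begin{remark}\label{rem:gauge}
For arbitrary QR decompositions, the factors cannot be omitted, because
\((-1)^N\bs\Sigma^\tau_N\) is as valid an output as \(\bs\Sigma^\tau_N\). They
do not depend on \(\Pbb\), and by Proposition~\ref{prop:closed} the
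decompositions can be chosen such that \(\bs O^\tau_N\) is the identity or any
other fixed orthogonal matrix. Hence every orthonormal basis of the span of
\(\bs\Psi^\tau_\Pbb\) is a limit of samplets. The orthogonal projections onto
the spans of the first and of the last \(m\) columns of \(\bs Q^\tau_N\) do not
involve \(\bs O^\tau_N\), so they converge for every choice. These spans are
what the experiments in~\cite{GMQ26} compare.
\end{remark}

\begin{remark}
No factor is needed if one uses the usual Householder vectors
\(\bs y+\operatorname{sign}(y_1)\|\bs y\|_2\bs e_1\) and then adjusts the signs
of the diagonal. In general, this algorithm is discontinuous~\cite{CS84}. Here,
for large \(N\), the matrix to be decomposed at an inner cluster is
\(\bs C^{\tau_1}_N\) stacked on \(\bs C^{\tau_2}_N\). By triangularity and
induction, the \(i\)-th reflection changes only row \(i\) and the rows beyond
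\(m\), so its pivot \(y_1\) is the \(i\)-th diagonal entry of
\(\bs C^{\tau_1}_N\), which is positive. Thus \(\bs Q^\tau_N\) is a smooth
function of the two Gram matrices, and
\([\bs\Phi^\tau_N,\bs\Sigma^\tau_N]
=[\bs\Pi^{\tau_1}_N,\bs\Pi^{\tau_2}_N]\bs Q^\tau_N\) converges to the output of
the same algorithm for \(\Pbb\).
\end{remark}

\section{Alpert-type multiwavelets}\label{sec:alpert}
Let \(\Pbb\) be the Lebesgue measure on \(D=[0,1]^d\). Suppose that all cells
are axis-parallel boxes and that each inner cell is halved in some coordinate
\(o=o(\tau)\), with \(D_{\tau_1}\) the lower half. Let \(\Lambda\) be downward
closed and enumerated such that \(\bs\beta\) precedes \(\bs\alpha\) whenever
\(\bs\beta\le\bs\alpha\) componentwise and \(\bs\beta\ne\bs\alpha\), as in the
graded lexicographic order. We write \(a_\tau\) for the coordinatewise
increasing affine map of \(\overline{D_\tau}\) onto \([-1,1]^d\). Identities
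between functions are understood almost everywhere.

\begin{theorem}\label{th:alpert}
There are rows \(\bs\Psi_1,\ldots,\bs\Psi_d\) of functions on \([-1,1]^d\) such
that, for every inner \(\tau\),
\[
\bs\Psi^\tau_\Pbb=\Pbb(D_\tau)^{-1/2}\,\bs\Psi_{o(\tau)}\circ a_\tau
\quad\text{on }D_\tau,
\]
and \(\bs Q^\tau_\Pbb\) depends on \(\tau\) only through \(o(\tau)\). The
\(i\)-th entry of \(\bs\Psi_o\) is odd in the \(o\)-th variable if
\((\bs\alpha_i)_o\) is even, and even otherwise.
\end{theorem}

\begin{proof}
Let \(\bs L=[L_{\bs\alpha_1},\ldots,L_{\bs\alpha_m}]\) consist of the products
of Legendre polynomials with positive leading coefficients, orthonormal for the
uniform probability measure on \([-1,1]^d\). By the assumption on \(\Lambda\),
\(\bs L\circ a_\tau\) is \(\bs p\) times an upper triangular matrix with
positive diagonal. The uniqueness of the Cholesky factor gives
\(\bs\Pi^\tau_\Pbb=\Pbb(D_\tau)^{-1/2}\bs L\circ a_\tau\) on \(D_\tau\).
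Hence~\eqref{eq:Psi} is the asserted formula, with
\[
\bs\Psi_o\isdef\bs L\,(\one_{\{t_o<0\}}\bs I-\bs A)(\bs A-\bs A^2)^{-1/2},
\qquad
\bs A=2^{-d}\int_{[-1,1]^d\cap\{t_o<0\}}\bs L^\intercal\bs L\dd\bs t.
\]
The entries of \(\bs Q^\tau_\Pbb\) are the inner products of
\([\bs\Pi^{\tau_1}_\Pbb,\bs\Pi^{\tau_2}_\Pbb]\) with
\([\bs\Pi^\tau_\Pbb,\bs\Psi^\tau_\Pbb]\). After the substitution
\(\bs t=a_\tau(\bs x)\), they involve \(\tau\) only through \(o\).

The reflection \(t_o\mapsto-t_o\) exchanges the two halves of the cube and maps
\(\bs L\) to \(\bs L\bs E\), where
\(\bs E\isdef\diag\big((-1)^{(\bs\alpha_i)_o}\big)_{i=1}^m\). Therefore
\(\bs E\bs A\bs E=\bs I-\bs A\). It follows that \(\bs E\) commutes with
\(\bs A-\bs A^2\), hence with its inverse square root, and that
\[
\bs E\,(\one_{\{t_o>0\}}\bs I-\bs A)=-(\one_{\{t_o<0\}}\bs I-\bs A)\,\bs E.
\]
So the reflection maps \(\bs\Psi_o\) to \(-\bs\Psi_o\bs E\).
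\end{proof}

For \(d=1\) and \(\Lambda=\{0,\ldots,k\}\), the row \(\bs\Psi_1\) spans
Alpert's wavelet space. His multiwavelets therefore differ from
\(\bs\Psi^\tau_\Pbb\) by one fixed orthogonal matrix, and they are limits of
samplets by Remark~\ref{rem:gauge}. For example, \(k=1\) gives
\(\bs L=[1,\sqrt3\,t]\), \(\bs A-\bs A^2=\frac1{16}\bs I\) and
\[
\bs\Psi_1(t)=\big[\,3t-2\operatorname{sign}t,\ \sqrt3\,(1-2|t|)\,\big],
\]
which is the piecewise linear pair of~\cite{A93} up to order, sign and
normalization.

\section{Conclusions}\label{sec:conclusion}
Up to an orthogonal factor, the samplets of a cluster are an explicit smooth
function of two Gram matrices. Their convergence to multiwavelets thus amounts
to the convergence of finitely many sample means, and the properties of the
limit follow from the same formula. Our statements concern each fixed cluster.
We make no claim of uniformity over the finest levels of a growing tree, where
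the clusters may contain only a few points.

\appendix

\section{Rates and discrepancy bounds}\label{app:rates}
Proposition~\ref{prop:closed} uses no randomness, so it also applies to
deterministic sets of \(N\) sites. For sites in \([0,1]^d\), the star
discrepancy is
\(\disc\isdef\sup_{\bs t\in[0,1]^d}|\PN([\bs 0,\bs t))-t_1\cdots t_d|\).

\begin{corollary}
Fix \(\tau\in\Tcal\) and let \(e_N\) be the largest of the errors in
Theorem~\ref{th:main}\,(a) and~(c), measured entrywise in the supremum norm.
\begin{enumerate}
\item[(i)] For independent sites with law \(\Pbb\), almost surely
\(e_N=O\big(\sqrt{N^{-1}\log\log N}\big)\).
\item[(ii)] Let \(\Pbb\) be the Lebesgue measure on \([0,1]^d\) and let the
cells be axis-parallel boxes. For any sets of sites with \(\disc\to0\), we have
\(e_N=O(\disc)\).
\end{enumerate}
\end{corollary}

\begin{proof}
Smooth maps are locally Lipschitz. By~\eqref{eq:Pi} and~\eqref{eq:smooth}, it
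therefore suffices to prove both bounds for the entries of
\(\bs G^\nu_N-\bs G^\nu_\Pbb\), where \(\nu\) is \(\tau\) or one of its
children. These entries have the form
\(\int_D\one_\nu\bs x^{\bs\gamma}\dd(\PN-\Pbb)\).

By the law of the iterated logarithm~\cite{HW41}, the mean of \(N\) bounded,
independent and identically distributed random variables almost surely deviates
from its expectation by \(O\big(\sqrt{N^{-1}\log\log N}\big)\). This gives~(i).

For~(ii), write
\[
\one_\nu(\bs x)\,\bs x^{\bs\gamma}=\int_{[0,1]^d}\one_{B_{\bs t}}(\bs x)\dd\bs t,
\qquad
B_{\bs t}\isdef\{\bs x\in D_\nu:x_j^{\gamma_j}>t_j\text{ for }j=1,\ldots,d\}.
\]
Each \(B_{\bs t}\) is a box. By Fubini's theorem, the modulus of the entry is
thus at most the supremum of \(|\PN(B)-\Pbb(B)|\) over all boxes
\(B\subset D\). For \(B=[\bs a,\bs b)\), inclusion and exclusion give the bound
\(2^d\disc\), which extends to all boxes in \([0,1)^d\) by pointwise limits of
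indicator functions. Finally, \(\PN(D\setminus[0,1)^d)\le\disc\), so the
supremum is at most \((2^d+1)\disc\).
\end{proof}

\end{document}
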